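# Bounded Influence in Robust Variational Inference without Differentiating the Network

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimator is regarded as robust when no single observation can have unlimited influence on it. Futami, Sato and Sugiyama found that, for deep ReLU networks, the influence function of variational inference is bounded under the $\beta$- and $\gamma$-divergences and unbounded under the Kullback-Leibler divergence. Their argument differentiates the network and examines the limits case by case. In this paper, we give a short proof for all depths and widths that uses no derivative of the network. Boundedness follows from the Cauchy-Schwarz inequality once the derivative is placed on the variational density. Unboundedness follows by subtracting the influences of two observations with the same input. Each argument treats regression and classification together. We also obtain the results for linear and tanh networks, and identify a degenerate case that must be excluded for those two activations.

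## 1 Introduction

Training data often contain corrupted inputs and outputs, and the *influence function* (IF) is the classical measure of the damage they can do (Huber and Ronchetti [2011]). One way to limit this damage is to fit the data under the $\beta$-divergence (Basu et al. [1998]) or the $\gamma$-divergence (Fujisawa and Eguchi [2008]).

Futami et al. [2018] introduced these divergences into variational inference (VI). Their main result is that the resulting methods have bounded IFs for deep ReLU networks, whereas ordinary VI does not. The proof, in their Appendix I, computes the gradient of the loss at fixed weights and sends the outlier to infinity. It branches over the divergence, the task, the activation function and the layer. The extension to arbitrary depth is asserted, and the passage from fixed weights to the variational expectation is not justified. We show in Section 4 that the limit and the expectation do not commute in general.

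Related guarantees are known for other estimators. For exact pseudo-posteriors, influence can be controlled through the values of the loss (Ghosh and Basu [2016], Matsubara et al. [2022], Fujisawa et al. [2026]), and Jewson et al. [2023] used the boundedness of the $\beta$-loss to obtain privacy for neural networks. Those arguments rely on the closed form of the posterior, which a variational solution lacks. Ghosh and Jana [2026] analyzed IFs of point estimates of regression networks, handling ReLU by smooth approximation.

In this paper, we prove the result of Futami et al. [2018] from two observations:

- The gradient of a Gaussian expectation is controlled by the *size* of the integrand, and the robust losses are bounded.
- The part of the log-likelihood that depends on the parameters is *affine in the output*, so a subtraction removes its nonlinear term.

The first observation is not ours. It rests on the score-function identity (Williams [1992], Ranganath et al. [2014]) and is familiar in randomized smoothing (Salman et al. [2019]). Its closest precedent in VI is Giordano et al. [2015, Appendix C], who combined that identity with Hölder's inequality to study perturbations of the prior. Our contribution is to show that these two observations replace the whole case analysis. They also give a bound that is uniform in the input and output jointly.

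## 2 Preliminaries

This section fixes the models and objectives, which are those of Futami et al. [2018].

### 2.1 Neural Network Models

Consider a fully connected network with $K$ hidden layers of arbitrary widths:

$$h^0=x,\qquad h^k=\phi(W_kh^{k-1}+b_k)\quad(1\le k\le K),\qquad f_\theta(x)=w^\top h^K+b_0 .$$

Here $\theta$ collects all weights and biases. The activation $\phi$ is linear (the identity), ReLU or tanh, with $K\ge1$ in the last two cases. The likelihood is

$$\ln p(y|x,\theta)=y f_\theta(x)-A(f_\theta(x))+C(y). \tag{1}$$

For Gaussian regression, $y\in\mathbb R$, $A(f)=f^2/2$ and $C(y)=-(y^2+\ln2\pi)/2$. For logistic classification, $y\in\{0,1\}$, $A(f)=\ln(1+e^f)$ and $C=0$. In the latter case, integrals over $y$ are sums.

### 2.2 Ordinary and Robust Variational Inference

For $z=(x,y)$, write $p=p(y|x,\theta)$ and $J_\alpha=\int p(y'|x,\theta)^{1+\alpha}dy'$. Ordinary VI, $\beta$-VI and $\gamma$-VI, with $\beta,\gamma>0$, respectively use

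$$l=\ln p,\qquad l_\beta=\frac{\beta+1}{\beta}p^\beta-J_\beta,\qquad l_\gamma=\frac{\gamma+1}{\gamma}\,\frac{p^\gamma}{J_\gamma^{\gamma/(1+\gamma)}} .$$

We write $\ell(z,\theta)$ for whichever is in use.

The prior is Gaussian, and the approximate posterior is $q_m=\prod_i\mathcal N(\mu_i,\sigma_i^2)$ with all $\sigma_i>0$. The optimized parameter $m$ is any subvector of $(\mu,\sigma)$ that contains the means of the weights, and the remaining coordinates are held fixed. This covers the weight means alone, all means, and all means and standard deviations. For data $z_1,\dots,z_N$, the objective is

$$L(m)=D(m)-\sum_{i=1}^NF_{z_i}(m),\qquad F_z(m)=\mathbb E_{q_m}[\ell(z,\theta)],$$

where $D(m)=D_{\mathrm{KL}}(q_m(\theta)\|p(\theta))$.

## 3 Influence Function Analysis

We now state the results and explain the mechanism behind them.

### 3.1 Influence Function

Let $m^*$ be a local minimizer of $L$. As in Futami et al. [2018], the Hessian $H=\nabla^2L(m^*)$ is assumed invertible, and it is then positive definite. Replacing the empirical distribution $G$ by $(1-\varepsilon)G+\varepsilon\Delta_z$, where $\Delta_z$ is the point mass at $z$, changes the objective to

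$$L_\varepsilon=L-\varepsilon\sum_{i=1}^N(F_z-F_{z_i}). \tag{2}$$

We define $\mathrm{IF}(z)$ as the derivative at $\varepsilon=0$ of the stationary point of $L_\varepsilon$ near $m^*$. Below, gradients are with respect to $m$, and gradients and expectations are evaluated at $m^*$.

### 3.2 A Formula and a Bound

The first theorem controls IF by the values of $\ell$ alone (see Appendix A for the proof).

**Theorem 1** *For each of the three methods, IF exists and*

$$\mathrm{IF}(z)=H^{-1}\bigl(N\nabla F_z-\nabla D\bigr). \tag{3}$$

*With $\sigma_{\min}=\min_i\sigma_i$, it satisfies*

$$\|\mathrm{IF}(z)\|\le\frac{\sqrt2\,\|H^{-1}\|}{\sigma_{\min}}\sum_{i=1}^N\Bigl(\mathbb E\bigl[(\ell(z,\theta)-\ell(z_i,\theta))^2\bigr]\Bigr)^{1/2}. \tag{4}$$

Eq.(3) is Theorem 2 of Futami et al. [2018], with the sign of $\nabla D$ corrected to agree with their Eq.(55). It shows that IF is bounded on a set of observations exactly when $\nabla F_z$ is.

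### 3.3 Boundedness for Neural Networks

Let $\bar h(x)=\mathbb E[h^K]$ be the mean input to the final layer. We call the fitted network *degenerate* if $\bar h$ is constant. The mean output of a degenerate network ignores $x$ entirely. The main result is the following (see Appendix B for the proof).

**Theorem 2** *The following hold for every depth and all widths.*

*(a) For $\beta$-VI and $\gamma$-VI, $\sup_{x,y}\|\mathrm{IF}(x,y)\|<\infty$ for both tasks and all three activations.*

*(b) For ordinary VI with tanh, $\sup_{x,\,|y|\le Y}\|\mathrm{IF}(x,y)\|<\infty$ for both tasks and every $Y<\infty$.*

*(c) ReLU networks and networks without hidden layers are never degenerate. For ordinary VI with a nondegenerate network:*

- *in regression, there is an $x$ such that $\|\mathrm{IF}(x,y)\|\to\infty$ as $|y|\to\infty$;*
- *for ReLU or linear activation, in both tasks, $\sup_x\|\mathrm{IF}(x,y)\|=\infty$ for every $y$ with at most one exception.*

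Table 1 collects these conclusions. Its entries are those of Table 3 in Futami et al. [2018].

Table 1: Bounded (B) and unbounded (U) influence of outliers in $x$ and $y$. Starred entries exclude degenerate networks, for which they can be false (Section 4).

| Activation | Ordinary regression | Ordinary classification | $\beta$- and $\gamma$-VI, both tasks |
|---|---|---|---|
| Linear | $x$: U\*, $y$: U\* | $x$: U\* | B |
| ReLU | $x$: U, $y$: U | $x$: U | B |
| tanh | $x$: B, $y$: U\* | $x$: B | B |

Every entry B follows from Eq.(4). Every entry U follows from the identity

$$\nabla_{\mu_w}F_{(x,y)}-\nabla_{\mu_w}F_{(x,y')}=(y-y')\,\bar h(x), \tag{5}$$

where $\mu_w$ is the mean of $w$. Thus the divergence occurs in the weight components of $\nabla F_z$, which are the quantities examined by Futami et al. [2018]. Appendix C adds that, for ReLU and linear networks, multiplication by $H^{-1}$ cannot move it entirely into the bias components.

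The same method bounds the influence on predictions, which Futami et al. [2018] studied numerically.

**Corollary 1** *For $\beta$-VI and $\gamma$-VI, the derivative of $\mathbb E[p(y_{\rm test}|x_{\rm test},\theta)]$ with respect to $\varepsilon$ at $0$ is bounded uniformly in the outlier and the test point.*

## 4 Examples

The following examples clarify the statement and its relation to the earlier argument. They are not used in the proofs.

**Limits at fixed weights.** Take classification with $f_\theta(x)=wx+b_0$ and $y=1$, and let $x\to+\infty$. For each $w\neq0$, we have $\partial l_\beta/\partial w\to0$, while $l_\beta\to(1+1/\beta)\mathbf 1\{w>0\}-1$ boundedly. Eq.(6) below and dominated convergence give

$$\frac{\partial F_z}{\partial\mu_w}\to\Bigl(1+\frac1\beta\Bigr)\mathbb E\Bigl[\mathbf 1\{w>0\}\frac{w-\mu_w}{\sigma_w^2}\Bigr]=\Bigl(1+\frac1\beta\Bigr)q_w(0)>0,$$

where $q_w$ is the density of $w$. Hence the limit of the gradient at fixed weights cannot be passed through the expectation.

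**The qualifications in Theorem 2(c).** Take regression with the single training point $(0,0)$ and a standard normal prior. Fix all $\sigma_i=1$ and all bias means at zero.

First let $f_\theta(x)=w\phi(W_1x+b_1)+b_0$ have one linear or tanh hidden unit. Then

$$L=\tfrac12\mu_{W_1}^2+\tfrac12\mu_w^2\bigl(1+\mathbb E[\phi(b_1)^2]\bigr)+\text{const},$$

so $m^*=0$ and $H$ is positive definite. Negating $(w,W_1,b_1)$ preserves $f_\theta$, so every $F_z$ is even in $m$. Therefore $\mathrm{IF}\equiv0$, and the starred entries cannot hold unconditionally.

Next let $f_\theta(x)=wx+b_0$. Then $m^*=0$, $H=1$ and $\mathrm{IF}(x,y)=xy$, so an exceptional output, $y=0$, does occur. If the bias mean is also optimized, its IF is $y/2$. The side remark in Futami et al. [2018] that biases always have bounded influence therefore fails for ordinary regression.

## 5 Conclusions

We proved that $\beta$-VI and $\gamma$-VI have bounded influence for ReLU networks of any depth, and that ordinary VI does not. The proof reduces to the inequality (4) and the identity (5). Its positive half never uses the form of $f_\theta$, so it applies unchanged to any measurable architecture. Like the original result, it concerns infinitesimal contamination at an optimum with invertible Hessian. Finite contamination and singular optima are natural subjects for further study.

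## References

A. Basu, I. R. Harris, N. L. Hjort, and M. C. Jones. Robust and efficient estimation by minimising a density power divergence. *Biometrika*, 85(3):549–559, 1998.

H. Fujisawa and S. Eguchi. Robust parameter estimation with a small bias against heavy contamination. *Journal of Multivariate Analysis*, 99(9):2053–2081, 2008.

M. Fujisawa, M. Adachi, and T. Matsubara. Generalised robust Bayes for joint inference of model and contamination. arXiv:2607.25665, 2026.

F. Futami, I. Sato, and M. Sugiyama. Variational inference based on robust divergences. In *AISTATS*, PMLR 84:813–822, 2018. arXiv:1710.06595.

A. Ghosh and A. Basu. Robust Bayes estimation using the density power divergence. *Annals of the Institute of Statistical Mathematics*, 68(2):413–437, 2016.

A. Ghosh and S. Jana. Provably robust learning of regression neural networks using $\beta$-divergences. arXiv:2602.08933, 2026.

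R. Giordano, T. Broderick, and M. Jordan. Robust inference with variational Bayes. arXiv:1512.02578, 2015.

P. J. Huber and E. M. Ronchetti. *Robust Statistics*. Wiley, 2011.

J. Jewson, S. Ghalebikesabi, and C. Holmes. Differentially private statistical inference through $\beta$-divergence one posterior sampling. arXiv:2307.05194, 2023.

T. Matsubara, J. Knoblauch, F.-X. Briol, and C. J. Oates. Robust generalised Bayesian inference for intractable likelihoods. *Journal of the Royal Statistical Society, Series B*, 84(3):997–1022, 2022.

R. Ranganath, S. Gerrish, and D. Blei. Black box variational inference. In *AISTATS*, pages 814–822, 2014.

H. Salman, G. Yang, J. Li, P. Zhang, H. Zhang, I. Razenshteyn, and S. Bubeck. Provably robust deep learning via adversarially trained smoothed classifiers. In *NeurIPS*, 2019.

R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8:229–256, 1992.

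## A Proof of Theorem 1

**Gaussian expectations.** Let $g(\theta)$ be measurable with at most polynomial growth. Locally uniformly in $m$, every $m$-derivative of $q_m(\theta)$ has Gaussian decay in $\theta$. Thus $\mathbb E_{q_m}[g]$ is smooth in $m$, and differentiation under the integral gives

$$\nabla\mathbb E[g]=\mathbb E[gS],\qquad S=\nabla\ln q_m. \tag{6}$$

Put $\xi_i=(\theta_i-\mu_i)/\sigma_i$. The component of $S$ for $\mu_i$ is $\xi_i/\sigma_i$, and that for $\sigma_i$ is $(\xi_i^2-1)/\sigma_i$. These components are centered and uncorrelated, with variances at most $2/\sigma_{\min}^2$. Applying the Cauchy-Schwarz inequality to $\mathbb E[g\,a^\top S]$ for unit vectors $a$ yields

$$\|\nabla\mathbb E[g]\|\le\frac{\sqrt2}{\sigma_{\min}}\bigl(\mathbb E[g^2]\bigr)^{1/2}. \tag{7}$$

**Size of the losses.** In both tasks $0<p\le1$, so $0<J_\beta\le1$. Also $J_\gamma\ge\kappa$ for some $\kappa>0$ depending only on $\gamma$. Indeed, $J_\gamma$ is constant in regression by translation invariance, and in classification one label has probability at least $1/2$. Together with Eq.(1), this gives

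$$-1\le l_\beta\le1+\frac1\beta,\qquad 0\le l_\gamma\le\Bigl(1+\frac1\gamma\Bigr)\kappa^{-\gamma/(1+\gamma)},\qquad |l|\le1+y^2+f_\theta(x)^2. \tag{8}$$

Since $|\phi(t)|\le|t|$, each loss has at most polynomial growth in $\theta$ for fixed $z$. Hence $F_z$ is smooth, as is the Gaussian divergence $D$.

**The influence function.** By Eq.(2), the stationarity condition is $\nabla L=\varepsilon\sum_i\nabla(F_z-F_{z_i})$. Because $H$ is invertible, the implicit function theorem gives a unique smooth branch of solutions through $m^*$, with

$$H\,\mathrm{IF}(z)=\sum_{i=1}^N\nabla(F_z-F_{z_i}).$$

Substituting $\sum_i\nabla F_{z_i}=\nabla D$, which holds at $m^*$, gives Eq.(3). This step is valid for any model and variational family with smooth $D$ and $F_z$. Applying Eq.(7) to each summand gives Eq.(4). ∎

## B Proof of Theorem 2

**(a)** By Eq.(8), $l_\beta$ and $l_\gamma$ each take values in a fixed interval, say of length $R$. Eq.(4) gives, for every $z$,

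$$\|\mathrm{IF}(z)\|\le\sqrt2\,NR\,\|H^{-1}\|/\sigma_{\min}.$$

**(b)** For tanh, $|f_\theta(x)|\le\|w\|_1+|b_0|$. By Eq.(8), $\mathbb E[l^2]$ is then bounded over all $x$ and $|y|\le Y$, and Eq.(4) applies.

**(c)** We first examine $\bar h$. Without hidden layers, $\bar h(x)=x$. For linear activation, $\bar h$ is affine, so it is unbounded unless it is constant. For ReLU, let $E$ be the event that every coordinate of $\theta$ exceeds $1$, and take $x=(t,0,\dots,0)$ with $t>0$. Every hidden unit is nonnegative, and on $E$ it is at least $t$, by induction over the layers. So every coordinate of $\bar h(x)$ is at least $t\Pr(E)$. Since $\Pr(E)>0$, $\bar h$ is unbounded, and in particular it is not constant.

Now subtract two instances of Eq.(1) with the same $x$. The term $A(f_\theta(x))$ cancels. Since $w$ is independent of $h^K$, we obtain, for every $m$,

$$F_{(x,y)}-F_{(x,y')}=(y-y')\bigl(\mu_w^\top\bar h(x)+\mu_{b_0}\bigr)+C(y)-C(y').$$

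As $\bar h$ does not depend on $\mu_w$, differentiating in $\mu_w$ proves Eq.(5).

In regression, nondegeneracy provides an $x$ with $\bar h(x)\ne0$. Eq.(5) with $y'=0$ then gives $\|\nabla F_{(x,y)}\|\to\infty$ as $|y|\to\infty$. In either task, when $\bar h$ is unbounded, Eq.(5) shows that $\nabla F_{(x,y)}$ cannot be bounded in $x$ for two different values of $y$. Both conclusions pass to IF by Eq.(3). ∎

**Proof of Corollary 1.** By the chain rule, the derivative is $(\nabla\mathbb E[g])^\top\mathrm{IF}(z)$ with $g=p(y_{\rm test}|x_{\rm test},\theta)\in[0,1]$. Eq.(7) bounds the first factor and part (a) bounds the second. ∎

## C Discussion of the Weight Components

This appendix is not needed for Theorem 2. When weights and biases are optimized jointly, split $m=(m_W,m_b)$ into their respective variational parameters, and split $\mathrm{IF}=(\mathrm{IF}_W,\mathrm{IF}_b)$ accordingly. Parts (a) and (b) bound both blocks. For part (c), the subtraction in Appendix B gives

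$$\mathrm{IF}(x,y)-\mathrm{IF}(x,y')=(y-y')\,v(x),\qquad v(x)=NH^{-1}\nabla\mathbb E[f_\theta(x)]. \tag{9}$$

**Proposition 1** *For ReLU networks and nondegenerate linear networks, both conclusions of Theorem 2(c) hold for $\mathrm{IF}_W$.*

*Proof.* By Eq.(9), it suffices to show that $v_W$ is unbounded. We know that $v$ is unbounded, since $\nabla_{\mu_w}\mathbb E[f_\theta(x)]=\bar h(x)$.

Let $f^0_\theta$ be the network with all biases set to zero. Since $\phi$ is 1-Lipschitz, the distances $\delta_k$ between the hidden layers of the two networks satisfy $\delta_0=0$ and $\delta_k\le\|W_k\|\delta_{k-1}+\|b_k\|$. So $|f_\theta(x)-f^0_\theta(x)|$ is bounded by a polynomial in $\|\theta\|$ that does not depend on $x$.

The expectation of $f^0_\theta(x)$ does not depend on $m_b$. Hence Eq.(7), applied to $f_\theta(x)-f_\theta^0(x)$, shows that $\nabla_{m_b}\mathbb E[f_\theta(x)]$ is bounded in $x$. Finally,

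$$H_{bb}\,v_b=N\nabla_{m_b}\mathbb E[f_\theta(x)]-H_{bW}\,v_W,$$

and $H_{bb}$ is positive definite. If $v_W$ were bounded, then $v_b$ and $v$ would be bounded too, a contradiction. ∎

For output outliers in nondegenerate tanh regression, Appendix B gives unboundedness of IF and of the weight components of $\nabla F_z$. Under joint optimization, Eq.(9) shows that the block $\mathrm{IF}_W(x,y)$ is unbounded in $y$ exactly when $v_W(x)\ne0$. We do not claim that nondegeneracy alone implies this last condition.
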